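# The Smallest Confidence Regions for Level Sets: Sharp Bounds and Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a confidence region for a density level set can be when it is required to be honest over a Hölder ball. Our bounds hold at each individual density that lies in the interior of the ball and has some extra smoothness. At a regular level in dimension at least two, every honest region must contain nearly all of an explicit strip, and we construct one region that contains almost nothing else. Its critical value is half of the one given by extreme value theory. As a result, even optimally tuned regions calibrated by the supremum of the noise need four times as many observations to reach the same volume. The construction rests on a reflection inequality and is valid in finite samples, with no condition on the level set. We also characterize, for arbitrary geometry, the sets that an honest region can exclude. This gives the exact minimal volume at critical levels of Morse densities.

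## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. Fix a level $c>0$ and the window $W=[0,1]^d$. We are interested in
$$\mathcal L=\{x\in W: f(x)\ge c\}\quad\text{and}\quad \mathcal M=\{x\in W: f(x)=c\}.$$
A confidence region for $\mathcal M$ is a random set that contains $\mathcal M$ with probability at least $1-\alpha$. This paper asks whether there is a best such region, and what it looks like.

Optimal rates for *estimating* level sets are well understood; see Tsybakov (1997) and Rigollet and Vert (2009). Confidence regions have been constructed by Mammen and Polonik (2013), Chen et al. (2017) and Qiao and Polonik (2019). For general random fields, see Sommerfeld et al. (2018), Telschow et al. (2023) and Maullin-Sapey and Telschow (2025). These works establish the coverage of particular procedures. To our knowledge, the smallest attainable size has not been identified.

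Our starting point is Qiao and Polonik (2019). They compare *horizontal* regions, which are tubes around an estimated contour, with *vertical* regions $\hat f^{-1}[c-w_n,c+w_n]$, where $\hat f$ is a kernel estimator with kernel $K$ and bandwidth $h$. To make $w_n$ small, they calibrate it by the supremum of the noise over $\mathcal M$ alone. For $d\ge2$ this gives, to first order,
$$w_n=\|K\|_2\sqrt{\frac{c}{nh^d}}\;\sqrt{2(d-1)\log(1/h)}.\tag{1.1}$$
All of $\mathcal M$ has to be covered, so one might expect that the last factor cannot be reduced. We show that it can be halved, and that no method can do better.

To describe the result, require coverage over a Hölder ball with exponent $\beta\ge1$ and radius $L$. Let $f$ lie in the interior of the ball and be somewhat smoother than $\beta$, with $\nabla f\neq0$ on $\mathcal M$. Consider the strip
$$\Big\{x\in W:\ |f(x)-c|\le \omega L^{\frac d{2\beta+d}}\Big(\frac{(d-1)c}{2(2\beta+d)}\,\frac{\log n}{n}\Big)^{\frac\beta{2\beta+d}}\Big\},$$
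where $\omega$ is the constant in (2.1). With probability at least $1-\alpha-o(1)$, any honest region contains all but a negligible part of this strip. Our region has negligible volume outside it. Thus one region is asymptotically smallest in the sense of set inclusion, simultaneously at all such $f$.

Our main results are the following.

(i) Lower bounds that apply to every honest region at each individual density (Theorem 2.1).

(ii) A region with finite sample coverage, which needs no gradient condition, extreme value theory or bootstrap (Theorem 3.1).

(iii) A sharp criterion for the sets that an honest region can exclude, and corresponding upper and lower bounds on volume, with no assumption on the geometry of $\mathcal M$ (Theorems 3.2 and 3.3).

(iv) The smallest region and the smallest Hausdorff radius at regular levels and some degenerate ones (Theorems 4.1 and 4.2).

(v) Exact optimality at critical levels of Morse densities, with an explicit formula at a planar saddle (Theorem 4.3).

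Low (1997) and Genovese and Wasserman (2008) showed that honest intervals and bands cannot shrink at a faster rate at smooth functions. For a single linear functional, Armstrong and Kolesár (2018) showed that the constant can hardly be improved either: in their Lipschitz example the standard interval is about 95% efficient at constant functions. Level sets behave differently, and the reason is multiplicity. For a few hypotheses, gains over the Bonferroni–Holm procedure have been computed by Rosset et al. (2018). The sources of our techniques are indicated where they are used.

Section 2 contains the setting and the lower bounds, and Section 3 the construction and its optimality. Section 4 works out the geometric consequences, and Section 5 concludes. Proofs are in Section 6, and an analytic lemma is in the Appendix.

## 2. Lower bounds for arbitrary confidence regions

Fix $\beta>0$, $L>0$ and $0<\alpha<1$, and put $k=\lfloor\beta\rfloor+1$. For continuous $g$ on $\mathbb R^d$, let $\Delta_ug(x)=g(x+u)-g(x)$ and
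$$[g]=\sup_{x,\;u\ne0}\frac{|\Delta_u^kg(x)|}{\|u\|^\beta}.$$
This is the Hölder–Zygmund seminorm, which for $\beta<1$ is the usual Hölder seminorm. The model $\Sigma$ consists of all continuous densities with $[f]\le L$.

A *region* is a possibly randomized subset $C_n$ of $W$ whose indicator is jointly Borel measurable in the data and in $x$. A sequence of regions is *honest* if
$$\liminf_{n\to\infty}\inf_{f\in\Sigma}\mathbb P_f(\mathcal M\subset C_n)\ge1-\alpha .$$

Define
$$\omega=\sup\{g(0):[g]\le1,\ \|g\|_2\le1\},\qquad B(K)=\sup_{[g]\le1}\Big|g(0)-\int Kg\Big|.\tag{2.1}$$
Thus $B(K)$ is the largest bias of the kernel $K$. Constants such as $\omega$ also govern estimation in supremum norm (Donoho 1994, Korostelev and Nussbaum 1999). For $t\ge0$ put
$$h_t=\Big(\frac{ct^2}{nL^2}\Big)^{\frac1{2\beta+d}},\qquad \rho(t)=\omega Lh_t^\beta=\rho(1)\,t^a,\qquad a=\frac{2\beta}{2\beta+d},\qquad H=\log\frac1{h_1}.$$
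The *signal* $\mu(x)$ at $x\in W$ is defined by
$$\rho(\mu(x))=|f(x)-c|.$$
It depends on $f$ and $n$. It measures, in standard deviations, how far $f$ is from a member of $\Sigma$ whose contour passes through $x$.

We partition $W$ into $\lceil1/h_1\rceil^d$ congruent cubes, called *cells*, and write $N(A)$ for the number of cells that meet $A$. Lebesgue measure is denoted by $\lambda$, and $C$ is a constant that may change from line to line.

### 2.1. Assumptions

**(F1)** The density $f$ satisfies $[f]<L$. It has bounded derivatives up to order $k-1$, and those of order $k-1$ are Hölder continuous with exponent $\gamma-k+1$, for some $\gamma\in(\beta,k]$.

**(F2)** $\mathcal M$ is a nonempty compact $C^1$ submanifold of the interior of $W$, of dimension $d_0<d$. For some $q>0$ we have $|f(x)-c|\asymp d(x,\mathcal M)^q$ on $W$. Moreover, $\lambda\{x\in W:|f(x)-c|\le\delta\}\sim v_f\,\delta^{(d-d_0)/q}$ as $\delta\to0$, for some $v_f>0$.

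**(K)** The kernels $K_1,K_2,\dots$ satisfy $B(K_t)<\infty$ and $\|K_t\|_2+B(K_t)\to\omega$. For a constant $\Gamma$, the kernel $K_t$ vanishes outside the ball of radius $\Gamma t$, and its supremum norm and Lipschitz constant are at most $\Gamma t$.

**Remark 2.1.** a) Assumptions (F1) and (F2) concern only the density at which size is evaluated. Coverage is always required on all of $\Sigma$. Our procedure does not use $\gamma$, $d_0$ or $q$, and (F2) appears only in Section 4.

b) We call $c$ a *regular level* if $\mathcal M$ is nonempty and interior to $W$, and $f$ is $C^1$ near $\mathcal M$ with $\nabla f\ne0$ on $\mathcal M$. By the coarea formula, (F2) then holds with $d_0=d-1$, $q=1$ and $v_f=2\int_{\mathcal M}\|\nabla f\|^{-1}$. A nondegenerate global mode of height $c$ gives $d_0=0$ and $q=2$.

c) Kernels satisfying (K) exist. Take a minimizing sequence in Lemma 7.1(a) and repeat each term often enough. We fix such kernels from now on.

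d) If $C^+\subset\{f>c\}$ and $\mathcal L\subset C^-$, then $\mathcal M\subset C^-\setminus C^+$. Our lower bounds therefore also apply to the undecided zone of such inner and outer confidence sets for $\mathcal L$.

### 2.2. What every honest region contains

**Theorem 2.1.** *Suppose that (F1) holds, that $(C_n)$ is honest, and that $t=t(n)\to\infty$.*

*(a) Let $\kappa>2$. Let $\nu_n$ be probability measures on $\{\mu\le t\}$ that give mass at most $e^{-\kappa t^2}$ to each cell. Then for every $\epsilon>0$,*
$$\liminf_{n\to\infty}\mathbb P_f\big(\nu_n(C_n)\ge1-\epsilon\big)\ge1-\alpha .$$

*(b) Let $\kappa>1/2$. If $A_n\subset\{\mu\le t\}$ and $N(A_n)\ge e^{\kappa t^2}$, then*
$$\liminf_{n\to\infty}\mathbb P_f(C_n\cap A_n\ne\emptyset)\ge1-\alpha .$$

*Both statements also hold along subsequences.*

**Remark 2.2.** For $N$ cells, the threshold in (b) is the familiar $t=\sqrt{2\log N}$. Its proof is the usual mixture over the location of one bump, as in Dümbgen and Spokoiny (2001).

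The threshold in (a) is $t=\frac12\sqrt{2\log N}$, for the following reason. By the sparse mixture calculations of Ingster (1997) and Donoho and Jin (2004), about $\sqrt N e^{-t^2/2}$ bumps of strength $t$ can be added to $f$ without being detected. Each bump moves the contour to a new point. A region that excludes typical points misses each of these with probability about $e^{-t^2/2}$. It can therefore cover all of them only if $\sqrt Ne^{-t^2}$ is not large.

## 3. Confidence regions based on reflection

The idea is easiest to see for a vector $Y=\theta+Z$ with symmetric noise $Z$. For any norm,
$$\big\|\theta-\tfrac12Y\big\|=\tfrac12\|\theta-Z\|\overset{d}{=}\tfrac12\|\theta+Z\|=\tfrac12\|Y\|.$$
If both sides are concentrated, then a ball with center $Y/2$ and radius slightly above $\|Y\|/2$ covers $\theta$, whatever $\theta$ is. When $\theta$ is small, this radius is about $\|Z\|/2$, which is half of the usual one. We make $\theta$ small by subtracting a pilot estimator.

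Confidence sets designed to be small near a guess go back to Pratt (1961) and Brown et al. (1995). Assessing a pilot on an independent sample is the basis of the $L^2$ balls of Robins and van der Vaart (2006).

The noise of a kernel estimator is not symmetric. The following inequality does not require symmetry.

**Lemma 3.1 (Reflection inequality).** *Let $Y_1,\dots,Y_n$ be independent centered random vectors in $\mathbb R^p$ with $\|Y_i\|_\infty\le U$ and $\mathbb EY_{ij}^2\le s^2/n$ for all $i,j$. Let $Z=\sum_iY_i$ and $\ell\ge\log(2p)$. For every $\theta\in\mathbb R^p$ and $y>0$, with probability at least $1-e^{-y}$,*
$$\|\theta-Z\|_\infty\le\|\theta+Z\|_\infty+5s\sqrt y+3(s^2U\ell^2)^{1/3}+2U\ell+3Uy .$$

The important feature is that the remainder contains no term of order $s\sqrt{\log p}$.

### 3.1. Construction and coverage

Let $n\ge4$, $m=\lceil n/\log n\rceil$, $n'=n-m$ and $T=\lceil\log n\rceil$.

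*Step 1: pilot and layers.* Let $\tilde f$ be the kernel estimator based on the last $m$ observations, with kernel $K_1$ and bandwidth $l=h_1(\log n)^3$. Define $\tilde\mu$ on $W$ by $\rho(\tilde\mu)=|\tilde f-c|$. The *layers* are
$$W_t=\{t\le\tilde\mu<t+1\}\quad(t=1,\dots,T-1),\qquad W_T=\{\tilde\mu\ge T\}.$$

*Step 2: test sets.* Order the cells $Q$ that meet $W_t$ by decreasing $\lambda(Q\cap W_t)$, breaking ties in a fixed way. For $j=1,\dots,2t^2$, let $A_{t,j}$ be the part of $W_t$ that lies in the first $\lfloor e^j\rfloor$ cells. These are the *test sets* of layer $t$.

*Step 3: averaging.* From the remaining observations compute
$$\hat f_t(x)=\frac1{n'h_t^d}\sum_{i=1}^{n'}K_t\Big(\frac{X_i-x}{h_t}\Big),\qquad \bar f_t=\frac{\hat f_t+\tilde f}2 .$$
For a test set $A$ of layer $t$, put
$$\hat w_t(A)=\tfrac12\sup_{A}|\hat f_t-\tilde f|+b_t+\tfrac12r_t,\qquad b_t=B(K_t)Lh_t^\beta .$$
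Here $b_t$ bounds the bias on $\Sigma$, and
$$r_t=5s_t\sqrt{y_t}+3(s_t^2U_t\ell_t^2)^{1/3}+3U_t(\ell_t+y_t)$$
is a lower order term. To specify it, note that every $f\in\Sigma$ is bounded by $F=\|K_1\|_\infty+LB(K_1)$. We take
$$s_t^2=\frac{F\|K_t\|_2^2}{n'h_t^d},\qquad U_t=\frac{2\|K_t\|_\infty}{n'h_t^d},\qquad y_t=\log\frac{4t^4}\alpha,\qquad \ell_t=\log(3p_t),$$
where $p_t=\big\lceil\sqrt d\,(3\Gamma t\,h_t^{-d-1}+\operatorname{Lip}\tilde f)/U_t\big\rceil^d$.

*Step 4: the region.* A point $x\in W_t$ is *excluded* if $|\bar f_t(x)-c|>\hat w_t(A)$ for some test set $A$ containing $x$. Let $\hat C_n$ be the set of all points of $W$ that are not excluded. Let $\hat C_n^+$ be the set of excluded points at which $\bar f_t>c$, and let $\hat C_n^-=\hat C_n^+\cup\hat C_n$.

**Theorem 3.1.** *For every $n\ge4$ and every $f\in\Sigma$,*
$$\mathbb P_f\big(\mathcal M\subset\hat C_n\ \text{ and }\ \hat C_n^+\subset\mathcal L\subset\hat C_n^-\big)\ge1-\alpha .$$
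*This remains true if Step 2 is replaced by any measurable choice, based on the pilot, of at most $2t^2$ subsets of each layer $W_t$.*

### 3.2. Optimality without assumptions on the level set

For a Borel set $A\subset W$, define the *crowding index*
$$\kappa_n(A)=\sup_{t\ge1}\frac{\log N(A\cap\{\mu\le t\})}{t^2}.$$
It is large when $A$ contains many well separated points with weak signal. This index decides whether $A$ can be excluded.

**Theorem 3.2.** *Suppose that (F1) holds. Let $A_n\subset W$ be Borel sets with $\inf_{A_n}\mu\to\infty$, and put $\bar\kappa=\limsup_n\kappa_n(A_n)$.*

*(a) If $\bar\kappa<2$, some honest sequence satisfies $\sup_{x\in A_n}\mathbb P_f(x\in C_n)\to0$. If $\bar\kappa>2$, the limit superior of this quantity is at least $1-\alpha$ for every honest sequence.*

*(b) The same holds for $\mathbb P_f(C_n\cap A_n\neq\emptyset)$, with $1/2$ in place of $2$.*

Part (a) suggests that the smallest volume is $V_n(2)$, where
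$$V_n(\kappa)=\inf\{\lambda(W\setminus A):\kappa_n(A)\le\kappa\}.$$
The next result confirms this, and shows that $\hat C_n$ solves the minimization without knowing $f$.

**Theorem 3.3.** *Suppose that (F1) holds, and let $0<\epsilon<1-\alpha$. There is $\eta>0$ such that, with $R_n=\int_We^{-\eta\mu^2}d\lambda+e^{-(\log n)^{5/4}}$,*
$$\mathbb E_f\lambda(\hat C_n)\le V_n(2-\epsilon)+O(R_n),$$
*while every honest sequence satisfies*
$$\mathbb E_f\lambda(C_n)\ge(1-\alpha-\epsilon)\,V_n(2+\epsilon)-O(R_n).$$

**Remark 3.1.** a) The factor $1-\alpha$ only reflects the option of reporting the empty set. Indeed, the leading term of the upper bound does not depend on $\alpha$. One may therefore construct $\hat C_n$ with a very small $\alpha'$ and replace it by $\emptyset$ with probability $\alpha-\alpha'$.

b) For the same reason, $\hat C_n$ can be intersected with any other region, each at level $1-\alpha/2$, at no first order cost. This protects against densities at which the pilot is poor.

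c) The term $R_n$ accounts for points with bounded signal. It is negligible in the settings of Theorems 4.1 and 4.3.

## 4. Size of confidence regions and geometry

### 4.1. The smallest region

Under (F2), put
$$D=d_0+(d-d_0)\,(1-\beta/q)_+,\qquad t^*=\sqrt{DH/2},\qquad S_n=\{x\in W:|f(x)-c|\le\rho(t^*)\}.$$
The strip $S_n$ meets about $h_1^{-D}$ cells. At a regular level $D=d-\min(1,\beta)$.

**Theorem 4.1.** *Suppose that (F1) and (F2) hold with $D>0$, and let $\epsilon>0$.*

*(a) We have $\mathbb E_f\lambda(\hat C_n\setminus S_n)=o(\lambda(S_n))$. With probability tending to one,*
$$\sup_{x\in\hat C_n}|f(x)-c|\le(1+\epsilon)\rho(2t^*).$$

*(b) For every honest sequence $(C_n)$, each of the events*
$$\lambda(S_n\setminus C_n)\le\epsilon\lambda(S_n)\qquad\text{and}\qquad\sup_{x\in C_n}|f(x)-c|\ge(1-\epsilon)\rho(2t^*)$$
*has probability at least $1-\alpha-o(1)$.*

*(c) At a regular level, the two statements about suprema also hold with $d(x,\mathcal M)$ in place of $|f(x)-c|$ and $\rho(2t^*)/\min_{\mathcal M}\|\nabla f\|$ in place of $\rho(2t^*)$.*

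Thus, with probability at least $1-\alpha-o(1)$, any honest region contains $\hat C_n$ up to a set of negligible volume. At a regular level, $\hat C_n$ also attains the smallest Hausdorff distance from $\mathcal M$.

**Remark 4.1.** a) *Vertical regions.* Let $d\ge2$ and $\beta>1$, and let $c$ be regular. The standard way to allow for bias over $\Sigma$ is to add $LB(K)h^\beta$ to the half-width (1.1). By Lemma 7.1(a) and scaling, optimizing the sum over $K$ and $h$ gives $\rho(2t^*)$ to first order. The resulting volume is $2^a$ times the minimum. Since $\rho(t)$ depends on $t$ and $n$ only through $t^2/n$, this region needs $4n$ observations to match $\hat C_n$. Its asymptotic relative efficiency is $1/4$, whatever $f$, $\beta$ and $d$ are.

b) *Horizontal regions.* At a regular level with $\mathcal M$ of class $C^2$, the thickness of $S_n$ along the normal at $x\in\mathcal M$ is asymptotic to $2\rho(t^*)/\|\nabla f(x)\|$. A tube of constant thickness that contains most of $S_n$ must use the largest of these values everywhere. Its volume then exceeds the minimum by at least the ratio of the maximum of $1/\|\nabla f\|$ on $\mathcal M$ to its average. This supports the preference for vertical methods that Qiao and Polonik (2019) drew from their simulations.

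c) If $D=0$, then $N(\{\mu\le t\})$ is bounded by a polynomial in $t$. Theorem 3.3 then gives $\mathbb E_f\lambda(\hat C_n)=O(\rho(1)^{d/q})$, so the logarithmic factor disappears automatically.

### 4.2. Smoothed level sets

Chen et al. (2017) and Qiao and Polonik (2019) also consider the contour $\mathcal M^E$ and the superlevel set $\mathcal L^E$ of $f^E=\mathbb E\hat f$. These targets involve no bias, so they allow a direct comparison with (1.1) for the same kernel and bandwidth.

Let $K$ be a compactly supported $C^2$ kernel with $\int K=1$, and let $h\asymp n^{-1/(d+4)}$. In this subsection, honesty means coverage of $\mathcal M^E$ over all densities bounded by a given constant $F$.

**Theorem 4.2.** *Let $d\ge2$, and let $w_n$ be given by (1.1). There is a region that satisfies the coverage statement of Theorem 3.1 for $\mathcal M^E$ and $\mathcal L^E$ at every density bounded by $F$, and that has the following property. Suppose that $f$ has bounded derivatives up to order three, that $\sup f<F$, and that $c$ is regular. Then the conclusions of Theorem 4.1 hold for $f^E$ and $\mathcal M^E$, with*
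$$S_n=\{x\in W:|f^E(x)-c|\le w_n/2\}$$
*and with $w_n$ in place of $\rho(2t^*)$. In particular, the minimal volume is asymptotic to $w_n\int_{\mathcal M}\|\nabla f\|^{-1}$, which is half the volume of $W\cap\hat f^{-1}[c-w_n,c+w_n]$.*

### 4.3. Critical levels

Qiao and Polonik (2019, Section 4) single out levels near critical values as a difficulty that their theory does not cover. At a critical level the contour can cross itself or have isolated points. The region $\hat C_n$ remains exactly optimal there.

**Theorem 4.3.** *Let $d\ge2$ and suppose that (F1) holds. Suppose that $\mathcal M$ is interior to $W$ and that $f$ is $C^3$ near $\mathcal M$. Suppose also that all critical points of $f$ on $\mathcal M$ are nondegenerate, and that $\mathcal M$ contains a noncritical point.*

*(a) For every honest sequence $(C_n)$,*
$$\mathbb E_f\lambda(\hat C_n)\le(1+o(1))V_n(2)\qquad\text{and}\qquad\mathbb E_f\lambda(C_n)\ge(1-\alpha-o(1))V_n(2).$$

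*(b) If $d=2$, $\beta\ge2$, and the only critical point on $\mathcal M$ is a saddle $x_0$, then*
$$V_n(2)\sim\frac{16(\beta+1)}{3\beta+2}\;\frac{H\,\rho(\sqrt{H/2})}{\sqrt{|\det\nabla^2f(x_0)|}}.$$

**Remark 4.2.** The proof of (b) exhibits the optimal shape. At distance $r$ from the saddle, with $r/h_1$ a positive power of $n$, the vertical half-width is $\rho\big(\sqrt{\tfrac12\log(r/h_1)}\big)$. It decreases towards the saddle, because a few cells there carry much of the area.

A strip of constant height needs half-width $\rho(\sqrt{H/2})$, by Theorem 2.1(a) applied away from $x_0$. Its area is larger than the minimum by the factor $\beta(3\beta+2)/(4\beta+4)\ge4/3$. So the best region at a saddle has neither constant height nor constant thickness.

## 5. Conclusion

The comparison of confidence regions for level sets has a definite first order answer. A set can be excluded point by point when its crowding index is below $2$, and as a whole when the index is below $1/2$. Both thresholds are sharp. At regular levels this produces a smallest region, which has the vertical shape but half the usual critical value. At saddles the shape changes as well, and the same procedure finds it.

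The results have limits. Coverage holds in finite samples, but the gain in size is asymptotic, and the constants in $r_t$ are conservative. Sharper calibration will be needed at moderate sample sizes. Inference on $\mathcal M$ requires $\beta$ and $L$ to be specified, in line with Low (1997). Finally, we do not determine the optimal size at members of $\Sigma$ that violate (F1).

## 6. Proofs

### 6.1. Proof of Theorem 2.1

The number of cells is polynomial in $n$, so the hypothesis of either part forces $t^2=O(\log n)$. Hence $h_t\to0$ and $\rho(t)\to0$.

*The perturbations.* Fix $\tau>1$ and put $z=\tau t$. Take $g$ from Lemma 7.1(b), supported in the ball of radius $R$. Call points *separated* if their mutual distances are at least $R'h_t$, where $R'>2R$ is a large constant. A ball of radius $R'h_t$ meets $O(t^2)$ cells.

For separated points $x_j\in\{\mu\le t\}$ and $\xi_j\in\{0,1\}$, put
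$$g_j(y)=\frac{c-f(x_j)}{\omega}\,g\Big(\frac{y-x_j}{h_t}\Big),\qquad G=\sum_j\xi_jg_j,\qquad f_\xi=f+G.$$
Then $f_\xi(x_j)=c$ whenever $\xi_j=1$. All estimates below are uniform in the points and in $\xi$.

We check that $f_\xi\in\Sigma$ for large $n$. It is a density, because $\int g_j=0$, $\|G\|_\infty\to0$, and $f\to c$ uniformly on the supports of the $g_j$.

Since $|c-f(x_j)|\le\omega Lh_t^\beta$, we have $[g_j]\le L[g]$. If $k\|u\|<(R'-2R)h_t$, then $\Delta_u^kG(x)$ involves at most one bump. Otherwise $|\Delta_u^kG|\le2^kLh_t^\beta\|g\|_\infty\le L[g]\|u\|^\beta$, provided $R'$ is large. Thus $[G]\le L[g]<L$.

By (F1), $|\Delta_u^kf|\le C\|u\|^\gamma$. This is at most $L(1-[g])\|u\|^\beta$ for $\|u\|\le\delta$, with a fixed $\delta>0$. For $\|u\|>\delta$ and large $n$ we have $|\Delta_u^kG|\le(L-[f])\|u\|^\beta$. In both cases $|\Delta_u^kf_\xi|\le L\|u\|^\beta$, as required.

Let $\Lambda_j=\prod_{i=1}^n(1+g_j(X_i)/f(X_i))$. The supports are disjoint, so the likelihood ratio of $f_\xi$ to $f$ is $\prod_j\Lambda_j^{\xi_j}$. By the definition of $h_t$,
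$$n\int g_j^2/f\le(\|g\|_2^2+o(1))\,t^2,\qquad\|g_j/f\|_\infty\to0.\tag{6.1}$$
Expand the logarithm and use $\|g\|_2<\tau$. For large $n$, under both $f$ and $f+g_j$, the variable $\log\Lambda_j$ has mean at most $z^2/2$ in absolute value and variance at most $z^2$. Under both densities, Chebyshev's inequality gives
$$\mathbb P\big(|\log\Lambda_j|>z^2/2+z^{3/2}\big)\le1/z.\tag{6.2}$$

*Proof of (a).* Choose $\kappa'$ and $\tau$ with $2<2\tau^2<\kappa'<\kappa$. Draw $J=\lceil e^{\kappa't^2}\rceil$ points from $\nu_n$, independently of each other and of the data. Discard each point that has another one within distance $R'h_t$. The expected fraction discarded is $O(Jt^2e^{-\kappa t^2})=o(1)$. Given the data, the fraction of drawn points that lie in $C_n$ has mean $\nu_n(C_n)$ and variance at most $1/J$. Hence
$$\mathbb P_f(\nu_n(C_n)<1-\epsilon)\le\mathbb P_f(E)+o(1),$$
where $E$ is the event that at least $\epsilon J/2$ retained points lie outside $C_n$. It suffices to prove $\mathbb P_f(E)\le\alpha+o(1)$, uniformly over fixed families of at most $J$ separated points.

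Let the $\xi_j$ be independent Bernoulli variables with mean $p=J^{-1/2}e^{-z^2/2-z}$. The resulting mixture has likelihood ratio $\Lambda=\prod_j(1-p+p\Lambda_j)$, and $\mathbb E_f\Lambda=1$. With $\xi'$ an independent copy of $\xi$, (6.1) gives
$$\mathbb E_f\Lambda^2=\mathbb E\Big(1+\sum_j\xi_j\xi_j'\int\frac{g_j^2}f\Big)^n\le\exp\big(Jp^2e^{z^2}\big)=\exp(e^{-2z})\to1 .$$
Thus $\mathbb E_f|\Lambda-1|\to0$.

Under $f_\xi$, coverage implies that $x_j\in C_n$ whenever $\xi_j=1$. Averaging over $\xi$ and using honesty,
$$1-\alpha-o(1)\le\mathbb E_f\prod_j\big(1-p+p\Lambda_j\mathbf 1\{x_j\in C_n\}\big)\le\mathbb E_f[\Lambda\Pi]=\mathbb E_f\Pi+o(1),$$
where $\Pi=\prod_{j:\,x_j\notin C_n}(1+p\Lambda_j)^{-1}\le1$.

By (6.2) and Markov's inequality, with probability $1-o(1)$ at most $\epsilon J/4$ indices have $\log\Lambda_j<-z^2/2-z^{3/2}$. If this happens and $E$ occurs, then
$$\Pi\le\big(1+pe^{-z^2/2-z^{3/2}}\big)^{-\epsilon J/4}.$$
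The right side tends to zero, because $Jpe^{-z^2/2-z^{3/2}}=J^{1/2}e^{-z^2-z-z^{3/2}}\to\infty$. Therefore $1-\alpha\le1-\mathbb P_f(E)+o(1)$.

*Proof of (b).* Choose $\tau$ with $1<\tau^2<2\kappa$. Select greedily $J\ge e^{\kappa t^2}/(Ct^2)$ separated points of $A_n$. Let $\Lambda_j'=\Lambda_j\mathbf 1\{\log\Lambda_j\le z^2/2+z^{3/2}\}$, and let $\bar\Lambda$ and $\bar\Lambda'$ be the averages of the $\Lambda_j$ and the $\Lambda_j'$.

By (6.2) under $f+g_j$, we have $\mathbb E_f(\bar\Lambda-\bar\Lambda')\le1/z$. Since $\mathbb E_f\Lambda_i\Lambda_j=1$ for $i\ne j$,
$$\mathbb E_f(\bar\Lambda')^2\le1+J^{-1}e^{z^2/2+z^{3/2}}\to1 .$$
It follows that $\mathbb E_f|\bar\Lambda-1|\to0$. Finally,
$$1-\alpha-o(1)\le\frac1J\sum_j\mathbb P_{f+g_j}(x_j\in C_n)\le\mathbb E_f\big[\bar\Lambda\,\mathbf 1\{C_n\cap A_n\ne\emptyset\}\big],$$
and the right side equals $\mathbb P_f(C_n\cap A_n\ne\emptyset)+o(1)$. $\square$

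### 6.2. Proofs of Lemma 3.1 and Theorem 3.1

**Proof of Lemma 3.1.** We use a smooth maximum, as in Chatterjee (2005), and the stability of its weights, as in Chernozhukov et al. (2013). Replace each vector $v$ by $(v,-v)\in\mathbb R^{2p}$, so that the norm becomes the largest coordinate. For $0<\zeta\le1/(2U)$ put
$$\Psi(x)=\frac1\zeta\log\sum_je^{\zeta x_j},\qquad\pi_j(x)=\frac{e^{\zeta x_j}}{\sum_ie^{\zeta x_i}},\qquad\mathcal Q_x(v)=\sum_j\pi_j(x)v_j^2 .$$
Then $0\le\Psi(x)-\max_jx_j\le\ell/\zeta$, and $\mathbb E\mathcal Q_x(Y_i)\le s^2/n$ for each fixed $x$.

Let $\|v\|_\infty\le U$ and $\varphi(u)=\Psi(x+uv)$ for $|u|\le1$. Under the weights $\pi(x+uv)$, the mean of the $v_j$ is $\varphi'(u)$ and their third central moment is $\varphi'''(u)/\zeta^2$. Since $\pi_j(x+uv)\le e\,\pi_j(x)$,
$$|\varphi'|\le\min\big\{U,\sqrt{e\mathcal Q_x(v)}\big\},\qquad|\varphi'''|\le2e\zeta^2U\mathcal Q_x(v).\tag{6.3}$$
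Taylor's formula gives
$$\big|\Psi(x+v)-\Psi(x-v)-2\langle\pi(x),v\rangle\big|\le2\zeta^2U\mathcal Q_x(v).$$
Let $\Theta=\Psi(\theta-Z)-\Psi(\theta+Z)$, and change the signs of the $Y_i$ one at a time. The linear terms have mean zero by independence, so $\mathbb E\Theta\le2\zeta^2Us^2$.

Let $\Theta_i$ be $\Theta$ with $Y_i$ replaced by $0$. By (6.3), $|\Theta-\Theta_i|\le2U$, and the conditional mean of $(\Theta-\Theta_i)^2$ given the other summands is at most $4es^2/n$. The $i$th Doob martingale difference of $\Theta$ equals that of $\Theta-\Theta_i$. These differences are therefore bounded by $b=4U$, and their conditional variances sum to at most $V=4es^2$.

By the inequality of Freedman (1975), such a martingale exceeds $\sqrt{2Vy}+2by/3$ with probability at most $e^{-y}$. Outside this event,
$$\|\theta-Z\|_\infty-\|\theta+Z\|_\infty\le\ell/\zeta+2\zeta^2Us^2+5s\sqrt y+3Uy .$$
Now take $\zeta=\min\{1/(2U),(\ell/(Us^2))^{1/3}\}$. $\square$

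**Proof of Theorem 3.1.** Condition on the pilot, and fix a nonempty test set $A$ of layer $t$. Put $Z_t=\hat f_t-\mathbb E\hat f_t$ and $\theta=\mathbb E\hat f_t-\tilde f$. Then
$$\theta+Z_t=\hat f_t-\tilde f,\qquad\theta-Z_t=2(\mathbb E\hat f_t-\bar f_t).$$
Divide $W$ into $p_t$ congruent cubes, and choose one point of $A$ in each cube that meets $A$. By the definition of $p_t$, the function $\theta-Z_t$ varies by at most $U_t\le U_t\ell_t$ on a cube.

Apply Lemma 3.1 at the chosen points, and use $|\mathbb E\hat f_t-f|\le b_t$. With probability at least $1-\alpha/(4t^4)$,
$$\sup_A|\bar f_t-f|\le\hat w_t(A).$$
The failure probabilities of all test sets add up to at most $\sum_t\alpha/(2t^2)<\alpha$. If none of them fails, then at every excluded point $f-c$ is nonzero and has the sign of $\bar f_t-c$. $\square$

### 6.3. Proofs of Theorems 3.2 and 3.3

Assume (F1). A kernel with $B(K)<\infty$ reproduces polynomials of degree less than $k$. By Taylor's formula and (K), the biases of $\tilde f$ and of $\hat f_t$, $t\le T$, are therefore
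$$O\big(h_1^\gamma(\log n)^C\big),\tag{6.4}$$
which is smaller than $\rho(1)$ by a power of $n$. The standard deviation of $\tilde f(x)$ is $O((ml^d)^{-1/2})=O(\rho(1)/\log n)$. Let
$$\Omega_n=\Big\{\sup_W|\tilde f-f|\le\rho(1)(\log n)^{-1/4}\Big\}.$$
Bernstein's inequality on a grid of polynomial size, together with the Lipschitz property of $K_1$, gives $\mathbb P_f(\Omega_n^c)\le\exp(-(\log n)^{3/2}/C)$ for large $n$.

On $\Omega_n$ we have $|\tilde\mu^a-\mu^a|\le(\log n)^{-1/4}$. In particular, uniformly in $t<T$,
$$(1-o(1))\,t\le\mu\le(1+o(1))(t+1)\quad\text{on }W_t,\tag{6.5}$$
and the lower bound also holds for $t=T$. Write $\mathbb P'$ for probability conditional on the pilot. The next lemma holds for any choice of test sets allowed in Theorem 3.1.

**Lemma 6.1.** *Let $0<\kappa<2$. There are $t_0$ and $\eta>0$ such that the following holds on $\Omega_n$ for large $n$. If $t_0\le t\le T$ and $A$ is a test set of layer $t$ with $N(A)\le e^{\kappa t^2}$, then*
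$$\mathbb P'(x\in\hat C_n)\le e^{-\eta t^2}\quad\text{for all }x\in A.$$
*If moreover $\kappa<1/2$ or $t=T$, then $\mathbb P'(\hat C_n\cap A\ne\emptyset)\le e^{-\eta t^2}$.*

For $t=T$ the condition on $N(A)$ is automatic, because $\log N(W)=O(T)$.

**Proof.** Let $\sigma_t=\|K_t\|_2\sqrt{c/(nh_t^d)}$, so that $t\sigma_t=\|K_t\|_2Lh_t^\beta$. Applying Lemma 7.1(a) to a rescaled kernel gives $\omega\le s^{-d/2}\|K_t\|_2+s^\beta B(K_t)$ for all $s>0$. Since $B(K_t)$ is bounded, $\|K_t\|_2$ is bounded away from zero. By (K), it follows that $t\sigma_t\asymp\rho(t)$ and that $(\rho(t)-b_t)/(t\sigma_t)\to1$ as $t\to\infty$.

Also $\ell_t=O(\log n)$, and $U_t/\sigma_t$ is bounded by a negative power of $n$. Hence $r_t\le C\sigma_t\sqrt{\log(2t)}$.

For $x\in A$ we have $|\bar f_t(x)-c|\ge\rho(t)-\frac12|\hat f_t(x)-\tilde f(x)|$. On $\Omega_n$, (6.4) gives $\hat f_t-\tilde f=Z_t+o(\rho(1))$ uniformly. Consequently, for fixed $\epsilon>0$ and large $t$ and $n$, the point $x$ is excluded whenever
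$$|Z_t(x)|+\sup_A|Z_t|\le(2-\epsilon)\,t\sigma_t.\tag{6.6}$$

If $t<T$, then $f=c+o(1)$ uniformly within distance $\Gamma th_t$ of $W_t$. For fixed $z>0$, Bernstein's inequality therefore gives, uniformly in $t<T$ and $x\in W_t$,
$$\mathbb P'(|Z_t(x)|>zt\sigma_t)\le2\exp\{-(1-o(1))z^2t^2/2\}.\tag{6.7}$$
For $t=T$ the same holds with an additional factor $c/F$ in the exponent.

We next bound the supremum. By (K) and Bernstein's inequality, for $\|x-x'\|\le\sqrt d\,h_t$,
$$\|Z_t(x)-Z_t(x')\|_{\psi_1}\le Ct^{1+d/2}\sigma_t\|x-x'\|/h_t,$$
where $\|\cdot\|_{\psi_1}$ is the Orlicz norm for $\psi_1(u)=e^u-1$. Split each cell into $t^{d(d+4)}$ cubes of side at most $h_tt^{-d-4}$.

If a continuous process on a cube has increments with $\psi_1$ norm at most $M\|x-x'\|$, then by chaining its oscillation has $\psi_1$ norm at most $CM$ times the side length (van der Vaart and Wellner 1996, Corollary 2.2.5). So the oscillation of $Z_t$ on a small cube has $\psi_1$ norm at most $Ct^{-3}\sigma_t$, and it exceeds $\sigma_t$ with probability at most $2e^{-t^3/C}$. Applying (6.7) at one point of $A$ in each small cube that meets $A$, we get
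$$\mathbb P'\Big(\sup_A|Z_t|>(zt+1)\sigma_t\Big)\le2N(A)\,t^{d(d+4)}\Big(e^{-(1-o(1))z^2t^2/2}+e^{-t^3/C}\Big).\tag{6.8}$$

For $t<T$, take $z=\sqrt{2\kappa}+\epsilon$ in (6.8) and $z=\epsilon$ in (6.7). For large $t$, outside an event of probability at most $e^{-\eta t^2}$, the left side of (6.6) is at most $(\sqrt{2\kappa}+3\epsilon)t\sigma_t$. Since $\sqrt{2\kappa}<2$, this proves the first claim when $\epsilon$ is small.

If $\kappa<1/2$, bound both terms in (6.6) by the supremum, and use $2\sqrt{2\kappa}<2$. If $t=T$, do the same with $z=1/2$. The factor $c/F$ is then harmless, because $\log N(A)=O(T)$. $\square$

**Proof of Theorem 3.2.** For the positive statements, use the test sets $A_n\cap W_t$. The resulting region is honest by Theorem 3.1. Choose a positive $\kappa$ strictly between $\bar\kappa$ and the relevant threshold. On $\Omega_n$, the smallest value of $\tilde\mu$ on $A_n$ tends to infinity. By (6.5), $N(A_n\cap W_t)\le e^{\kappa t^2}$ for all $t$ once $n$ is large. Now apply Lemma 6.1, summing over $t$ for part (b).

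For the negative statements, choose $\kappa$ strictly between the threshold and $\bar\kappa$. Along a subsequence there are $t=t(n)$ with $N(A_n\cap\{\mu\le t\})\ge e^{\kappa t^2}$, and necessarily $t\to\infty$. Part (b) follows from Theorem 2.1(b).

For part (a), choose one point of $A_n\cap\{\mu\le t\}$ in each cell that it meets, and let $\nu_n$ be uniform on these points. Theorem 2.1(a) gives $\liminf\mathbb E_f\nu_n(C_n)\ge1-\alpha$ along the subsequence. $\square$

**Proof of Theorem 3.3.** For the lower bound, let
$$A_n=\{x\in W:\mathbb P_f(x\in C_n)<1-\alpha-\epsilon\}.$$
There is $t_0$ such that $N(A_n\cap\{\mu\le t\})\le e^{(2+\epsilon)t^2}$ for all $t\ge t_0$ and all large $n$. Otherwise the last argument, applied along a subsequence with $t\to\infty$, would contradict the definition of $A_n$. Thus $\kappa_n(A_n\cap\{\mu>t_0\})\le2+\epsilon$, and
$$\mathbb E_f\lambda(C_n)\ge(1-\alpha-\epsilon)\lambda(W\setminus A_n)\ge(1-\alpha-\epsilon)V_n(2+\epsilon)-\lambda\{\mu\le t_0\}.$$
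The last term is $O(R_n)$.

For the upper bound, work on $\Omega_n$, and let $A$ be any set with $\kappa_n(A)\le2-\epsilon$. Put $j(t)=\lfloor(2-\epsilon/2)t^2\rfloor$. If $t_0$ is large, (6.5) gives $N(A\cap W_t)\le\lfloor e^{j(t)}\rfloor$ for $t_0\le t<T$. By the ordering of the cells in Step 2,
$$\lambda(W_t\setminus A_{t,j(t)})\le\lambda(W_t\setminus A).$$
For large $n$ the layer $W_T$ is itself a test set. Lemma 6.1 with $\kappa=2-\epsilon/2$ now bounds the conditional expectation of $\lambda(\hat C_n)$ by
$$\lambda\{\tilde\mu<t_0\}+\lambda(W\setminus A)+\sum_{t_0\le t<T}e^{-\eta t^2}\lambda(W_t)+e^{-\eta T^2}.$$
We have $\mu\le2t_0$ on $\{\tilde\mu<t_0\}$, and $\mu\le2t$ on $W_t$ for $t_0\le t<T$. After replacing $\eta$ by $\eta/4$, all terms except the second are $O(R_n)$, and so is $\mathbb P_f(\Omega_n^c)$. It remains to take the infimum over $A$. $\square$

### 6.4. Proofs for Section 4

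**Proof of Theorem 4.1.** Let $1\le t\le2T$. By (F2), the set $\{\mu\le t\}$ lies in a tube about $\mathcal M$ of radius $r\asymp\rho(t)^{1/q}=h_1^{\beta/q+o(1)}$. Cover $\mathcal M$ by finitely many $C^1$ charts. In these charts one sees that the tube meets $O\big(h_1^{-d_0}\max(1,r/h_1)^{d-d_0}\big)$ cells, and that its volume in each cell is $O\big(h_1^{d_0}\min(r,h_1)^{d-d_0}\big)$. Since $h_1^{-D}=e^{2t^{*2}}$, we obtain, uniformly in these $t$,
$$\begin{gathered}N(\{\mu\le t\})\le e^{(2+o(1))t^{*2}},\qquad\lambda\{\mu\le t\}\sim v_f\,\rho(t)^{(d-d_0)/q},\\ \max_Q\lambda(Q\cap\{\mu\le t\})\le e^{-(2-o(1))t^{*2}}\lambda\{\mu\le t\}.\end{gathered}\tag{6.9}$$
Fix a small $\delta>0$.

(a) Work on $\Omega_n$. By (6.5) and (6.9), every layer with $t\ge(1+\delta)t^*$ satisfies $N(W_t)\le e^{2t^2/(1+\delta)}$, and is therefore itself a test set. By Lemma 6.1,
$$\mathbb E_f\lambda\big(\hat C_n\cap\{\mu>(1+2\delta)t^*\}\big)\le e^{-\eta t^{*2}}\lambda\{\mu\le2T\}+e^{-\eta T^2}+\mathbb P_f(\Omega_n^c).$$
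This is $o(\lambda(S_n))$, because $e^{-\eta t^{*2}}$ decays like a power of $n$, whereas $\lambda\{\mu\le2T\}/\lambda(S_n)$ grows like a power of $\log n$. By (6.9), the set $\{t^*<\mu\le(1+2\delta)t^*\}$ has volume at most $(C\delta+o(1))\lambda(S_n)$. Letting $\delta\to0$ proves the first claim.

Layers with $t\ge2(1+\delta)t^*$ satisfy $N(W_t)\le e^{t^2/(2+2\delta)}$. By the second part of Lemma 6.1, all of them are entirely excluded with probability tending to one. This proves the second claim.

(b) Apply Theorem 2.1(a) with $t=(1-\delta)t^*$ and the uniform distribution on $\{\mu\le t\}$. By (6.9), its hypothesis holds with $\kappa=2/(1-\delta)$, and this set fills all but a fraction $C\delta+o(1)$ of $S_n$. This gives the first event.

For the second, let $t=2(1-\delta)t^*$ and $A_n=\{(1-\delta)t\le\mu\le t\}$. This set carries a fixed fraction of the volume of $\{\mu\le t\}$, so $N(A_n)\ge e^{(2-o(1))t^{*2}}$. Theorem 2.1(b) applies with $\kappa=1/(2-2\delta)$.

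(c) At a regular level, $d(x,\mathcal M)\sim|f(x)-c|/\|\nabla f(x)\|$ uniformly as $f(x)\to c$. The upper bound therefore follows from (a). For the lower bound, intersect $A_n$ with a small fixed ball about a point of $\mathcal M$ at which $\|\nabla f\|$ is minimal. By the coarea formula a fixed fraction of the volume remains, so the argument for (b) still applies. $\square$

**Proof of Theorem 4.2.** In the definitions and the construction, replace $f$ by $f^E$ and put
$$K_t=K,\qquad h_t=h,\qquad b_t=0,\qquad\rho(t)=t\sigma,\qquad a=1,\qquad\text{where }\sigma=\|K\|_2\sqrt{c/(nh^d)}.$$
Use the given bound $F$. As pilot take $\int K(u)\tilde f(\cdot+hu)\,du$, where $\tilde f$ has bandwidth $h(\log n)^3$ and a compactly supported Lipschitz kernel that reproduces quadratic polynomials.

The proof of Theorem 3.1 is unchanged, since $\mathbb E\hat f_t=f^E$. The bias of the pilot is $O(h^3(\log n)^9)$, while $\sigma\asymp h^2$. Hence the bound on $\mathbb P_f(\Omega_n^c)$ and Lemma 6.1 hold as before.

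In Section 6.1, use the perturbations
$$g_j(y)=\frac{c-f^E(x_j)}{\|K\|_2}\,g\Big(\frac{y-x_j}h\Big),\qquad g=\frac{K-\psi}{\|K\|_2}.$$
Here $\psi$ is a smooth compactly supported density that vanishes on the support of $K$ and is so flat that $\|g\|_2<\tau$. Then $\int g_j=0$, and $f_\xi^E(x_j)=c$ whenever $\xi_j=1$. For large $n$, $f_\xi$ is a density bounded by $F$, and (6.1) holds. The rest of that proof uses only these facts.

Finally, $f^E\to f$ in $C^1$ and $T\sigma=o(h)$. By the implicit function theorem and the coarea formula, (6.9) holds with $d_0=D=d-1$ and $q=1$. The proof of Theorem 4.1 now applies, with $\rho(t^*)=w_n/2$. Since also $\hat f\to f$ in $C^1(W)$ in probability, the coarea formula gives $\lambda(W\cap\hat f^{-1}[c-w_n,c+w_n])=(1+o_{\mathbb P}(1))v_fw_n$. $\square$

**Proof of Theorem 4.3.** We first describe a planar saddle $x_0$. By the Morse lemma, there are $C^1$ coordinates near $x_0$ in which $f-c=u_1u_2$. In these coordinates Lebesgue measure has a continuous density, whose value at the origin is $J_0=|\det\nabla^2f(x_0)|^{-1/2}$. For $j\ge j_0$, consider the shells
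$$G_j=\{e^{-j-1}<\max(|u_1|,|u_2|)\le e^{-j}\}.$$
The coordinate area of $G_j\cap\{|u_1u_2|\le\delta\}$ is at most $8\delta$, with equality if $\delta\le e^{-2j-2}$. This set has thickness $O(\delta e^j)$, so
$$\max_Q\lambda\big(Q\cap G_j\cap\{|f-c|\le\delta\}\big)=O(\delta e^{j-H}).\tag{6.10}$$

(a) *The remainder is negligible.* Put $H_0=H$ if $d=2$ and $\mathcal M$ contains a saddle, and $H_0=1$ otherwise. The Morse lemma and the coarea formula give $\lambda\{\mu\le t\}\le CH_0\rho(t)$ for $t\ge1$. Hence $R_n=O(H_0\rho(1))$.

Let $t=\sqrt H/4$ and $\kappa_n(A)\le3$. Then $A\cap\{\mu\le t\}$ meets at most $h_1^{-3/16}$ cells. In a small fixed ball about a noncritical point of $\mathcal M$, the set $\{\mu\le t\}$ has volume of order $\rho(t)$, and each cell holds a fraction $O(h_1)$ of it. So $A$ misses almost all of this set.

At a planar saddle, (6.10) gives the same conclusion in each shell with $j\le\min(1,\beta)H/3$. Thus $V_n(3)\ge H_0\rho(\sqrt H)/C$, and $R_n=o(V_n(3))$.

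*Continuity in $\kappa$.* We use the scaled gradient field of Qiao and Polonik (2019, Section 3.1), multiplied by $f-c$ to remove its singularities:
$$\mathfrak v=(f-c)\frac{\nabla f}{\|\nabla f\|^2}.$$
Near $\mathcal M$, nondegeneracy gives $|f-c|\le C\|\nabla f\|^2$. Hence $\mathfrak v$ has a bounded derivative there, and it is Lipschitz once it is set to zero at the critical points. Multiply $\mathfrak v$ by a smooth cutoff that equals one near $\mathcal M$ and is supported in a small neighborhood of $\mathcal M$ inside $W$.

The resulting flow $\Phi_s$ is a bijection of $W$ with Lipschitz constant at most $e^{C|s|}$. For $|s|\le1$ and large $n$, it satisfies $\mu(\Phi_sx)=e^{s/a}\mu(x)$ whenever $\mu(x)\le\log n$.

Let $\kappa_n(A)\le2+\epsilon$. For $e^{1/a}\le t\le\log n$,
$$N\big(\Phi_\epsilon(A)\cap\{\mu\le t\}\big)\le C\exp\{(2+\epsilon)e^{-2\epsilon/a}t^2\}.$$
For small $\epsilon$ we have $(2+\epsilon)e^{-2\epsilon/a}<2-\epsilon$. Values $t>\log n$ impose no constraint, because $\log N(W)=O(\log n)$. So $\Phi_\epsilon(A)\cap\{\mu>t_0\}$ has crowding index at most $2-\epsilon$, for a suitable $t_0=t_0(\epsilon)$. Comparing the volumes of the complements,
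$$V_n(2+\epsilon)\le V_n(2)\le V_n(2-\epsilon)\le e^{C\epsilon}V_n(2+\epsilon)+O(R_n).$$
Part (a) follows from Theorem 3.3 by letting $\epsilon\to0$.

(b) For the lower bound, let $\kappa_n(A)\le2$. For $\epsilon H\le j\le(1-\epsilon)H$, put $t_j^2=(1-\epsilon)(H-j)/2$. Since $\beta\ge2$, we have $\rho(t_j)\le e^{-2j-2}$ for large $n$. So $G_j\cap\{\mu\le t_j\}$ has area $(8J_0+o(1))\rho(t_j)$. By (6.10), the fraction of this area that lies in $A$ is $O(e^{2t_j^2+j-H})=O(e^{-\epsilon^2H})$. Summing over $j$ and then letting $\epsilon\to0$,
$$V_n(2)\ge(8J_0+o(1))\,H\rho(\sqrt{H/2})\int_0^1(1-s)^{a/2}ds.\tag{6.11}$$

For the upper bound, put $t_j^2=((H-j)_++\epsilon H)/2$. Let $A$ consist of the points of $G_j$ with $\mu>t_j$, for all $j\ge j_0$, and the points outside these shells with $\mu^2>(1+\epsilon)H/2$.

Let $t\le\log n$. The set $A\cap\{\mu\le t\}$ is empty unless $2t^2>\epsilon H$. In that case it lies within distance $O(h_1e^{2t^2-\epsilon H})$ of $x_0$, and within distance $O(\sqrt{\rho(t)})=O(h_1\log n)$ of $\mathcal M$. It therefore meets $O(e^{2t^2-\epsilon H}\log^2n)$ cells. Hence $\kappa_n(A)\le2$ for large $n$.

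The shells with $j>\beta H/2$ have total area $O(\rho(1))$, so
$$\lambda(W\setminus A)\le(8J_0+o(1))\sum_{j\le\beta H/2}\rho(t_j)+O\big(\rho(\sqrt H)\big).$$
Letting $\epsilon\to0$ gives the reverse of (6.11). Since $a=\beta/(\beta+1)$, the integral in (6.11) equals $(2\beta+2)/(3\beta+2)$. $\square$

## 7. Appendix

The following is a version of the duality of optimal recovery (see Donoho 1994). We give a proof because we need compactly supported functions in any dimension.

**Lemma 7.1.** *We have $0<\omega<\infty$, and the following hold.*

*(a) The infimum of $\|K\|_2+B(K)$ over compactly supported Lipschitz kernels equals $\omega$.*

*(b) For every $\tau>1$ there is a continuous compactly supported $g$ with $\int g=0$, $g(0)=\omega$, $[g]<1$ and $\|g\|_2<\tau$.*

**Proof.** For a function $\phi$, write $\phi_s=s^{-d}\phi(\cdot/s)$. Let $\psi$ be a smooth symmetric density supported in the unit ball, and let
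$$\phi=\sum_{j=1}^k(-1)^{j+1}\binom kj\psi_j .$$
Then $\int\phi=1$ and $g(0)-\int\phi g=(-1)^k\int\Delta_u^kg(0)\,\psi(u)\,du$. Hence $B(\phi)\le1$, and
$$\|g-\phi_s*g\|_\infty\le[g]s^\beta.\tag{7.1}$$
The Cauchy–Schwarz inequality gives $\omega\le\|K\|_2+B(K)$ for every $K$. In particular $\omega<\infty$. Any small smooth bump shows that $\omega>0$.

(a) Let $\mathbb B_R$ be the ball of radius $R$. Define $\omega_R$ like $\omega$, with the norm of $L^2(\mathbb B_R)$ in place of $\|\cdot\|_2$. By (7.1), near maximizers for $R\to\infty$ are locally uniformly bounded and equicontinuous. The Arzelà–Ascoli theorem and Fatou's lemma then give $\omega_R\downarrow\omega$.

Consider pairs $(g,v)$ with $[g]<\infty$ and $v\in L^2(\mathbb B_R)$, with the seminorm $\omega_R\max([g],\|v\|_2)$. On the subspace where $v=g|_{\mathbb B_R}$, this seminorm dominates the functional $g(0)$. By the Hahn–Banach theorem, the functional has a dominated extension, necessarily of the form $\Lambda(g)+\int K_0v$ with $K_0\in L^2(\mathbb B_R)$. Since $\Lambda(g)=g(0)-\int K_0g$, domination yields $B(K_0)+\|K_0\|_2\le\omega_R$.

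The kernel $K=K_0*\phi_s$ is smooth and compactly supported. By (7.1), $B(K)\le B(K_0)+\|K_0\|_1s^\beta$, and $\|K\|_2\to\|K_0\|_2$ as $s\to0$. This proves (a).

(b) Start with a near maximizer $g$ in (2.1). Convolution with $\psi_s$ for small $s$ increases neither $[g]$ nor $\|g\|_2$, and changes $g(0)$ arbitrarily little. So we may assume that $g$ and all its derivatives are bounded.

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi(0)=1$, and put $\chi^R=\chi(\cdot/R)$. The Leibniz rule reads
$$\Delta_u^k(\chi^Rg)(x)=\sum_{j=0}^k\binom kj\Delta_u^j\chi^R(x)\,\Delta_u^{k-j}g(x+ju).$$
The term $j=0$ is at most $\|u\|^\beta$ in absolute value. For $R\ge1$, each other term is at most
$$C\min(1,\|u\|/R)^j\min(1,\|u\|)^{k-j}\le CR^{-\min(1,\beta)}\|u\|^\beta .$$
Thus $[\chi^Rg]\le1+o(1)$ as $R\to\infty$.

Next subtract $(\int\chi^Rg)\,\psi_s$ with $s$ large. This makes the integral zero, and changes the seminorm, the $L^2$ norm and the value at $0$ arbitrarily little. For any $\epsilon>0$ we have thus obtained a compactly supported $g_0$ with
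$$\int g_0=0,\qquad[g_0]\le1+\epsilon,\qquad\|g_0\|_2\le1+\epsilon,\qquad|g_0(0)-\omega|\le\epsilon .$$
Finally take $(1+2\epsilon)^{-1}s^\beta g_0(\cdot/s)$, with $s$ chosen so that the value at $0$ is $\omega$. Its seminorm is less than one. Since $s\to1$ as $\epsilon\to0$, its $L^2$ norm is less than $\tau$ for small $\epsilon$. $\square$
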